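# Sparse Off-Policy Evaluation Without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy methods recover a sparse regression target efficiently under conditions on the feature dictionary alone. Their counterparts in reinforcement learning (RL) have also needed on-policy data or conditions on the dynamics. This paper gives policy evaluation algorithms that need neither. The data are independent transitions with one next state each, the transition function is arbitrary, and the value function is exactly a combination of $m$ out of $k$ bounded features. Our main condition is that each sampled feature, given the preceding ones, comes close to each end of its range with probability at least $\alpha$. We show that, for every transition function, a random $\alpha$ fraction of such a dictionary is likely to support off-policy evaluation in polynomial time, although the full dictionary can require exponentially many samples. It follows that, at fixed discount and accuracy, every $m$-sparse value function can be recovered in time $\alpha^{-O(m)}\mathrm{poly}(k)$, in place of the $k^{O(m)}$ of exhaustive search. Exponential dependence on $m$ is unavoidable. A second algorithm treats unbiased $\pm1$ features that are only $2m$-wise independent. For fixed sparsity, discount and minimum weight, it finds the exact support from $O(\log k)$ samples in time $\tilde O(k^2)$.

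## 1. Introduction

Feature selection promises that a practitioner can supply a large dictionary and leave the choice of features to the learner. In regression, this promise is backed by theory. If the target is sparse and the dictionary is well behaved, then orthogonal matching pursuit (OMP) finds the right features without enumerating subsets (Tropp, 2004; Zhang, 2009).

Painter-Wakefield & Parr (2012) set out to obtain a comparable theory for RL. They showed that OMP-TD, which follows correlations with the Bellman error, can select wrong features even from an orthonormal basis. Their guarantee for a second algorithm, OMP-BRM, requires exact expected next features and a condition involving the transition function. They left open the treatment of noise, and asked whether some condition on the features could yield sparse recovery for OMP-TD.

We take up the question behind both problems: can a condition on the sampled features make sparse recovery tractable, whatever the dynamics? The main obstacle is computational. Under the conditions used here, two candidate supports can be compared directly, so a search through $k^{O(m)}$ supports would succeed. The usual guide for avoiding this search is unavailable, because the Bellman error of a wrong value function can be uncorrelated with every feature.

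This paper shows that the search can be avoided. The first algorithm, *instrument pursuit*, greedily builds nonlinear test functions for the Bellman equation. It cannot always determine all $k$ weights. We prove, however, that if each feature retains some randomness near both ends of its range, then the remaining ambiguity is negligible on most subsets of the features. This gives polynomial-time evaluation on most subsets (Theorem 3). It also gives recovery of *every* $m$-sparse value function in time polynomial in $\alpha^{-m}$, $k$, the horizon and the inverse accuracy (Theorem 4). For constant $\alpha$, this is polynomial time up to sparsity $O(\log k)$.

The second algorithm, *ancestor pursuit*, grows sets of features along statistical dependencies between successive states. For $2m$-wise independent unbiased signs and weights bounded away from zero, it combines logarithmic sample size with nearly quadratic time in $k$ (Theorem 5). Neither algorithm needs double samples, trajectories, or any coverage of the states that the process goes on to visit.

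## 2. Framework and Notation

We consider a Markov reward process $(S,P,R,\gamma)$ with horizon $H=1/(1-\gamma)$. Its value function is the bounded solution of
$$V^*=R+\gamma PV^*.$$
The learner receives independent samples $(s,r,s')$. Here $s$ is drawn from a distribution $\mu$, the next state $s'$ is drawn from $P(\cdot\mid s)$, and the reward satisfies $|r|\le1$ and $\mathbb E[r\mid s]=R(s)$. Thus $\|V^*\|_\infty\le H$. No relation between $\mu$ and $P$ is assumed.

The dictionary consists of features $\varphi_1,\dots,\varphi_k:S\to[-1,1]$ and the constant $\varphi_0=1$. We write $[k]=\{1,\dots,k\}$ and $D=k+1$, and let $\phi(s)\in\mathbb R^D$ be the feature vector. A weight vector $w$ defines $V_w=w^T\phi$, and $\|V_w\|_\infty\le\|w\|_1$.

We call $V^*$ *$m$-sparse* if $V^*=V_{w^*}$ at every state and the set $opt=\{i\in[k]:w_i^*\ne0\}$ has at most $m$ elements, where $m\ge1$. For a sample, put $x=\phi(s)-\gamma\phi(s')$. Whenever $V^*=V_{w^*}$, the Bellman equation gives
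$$\mathbb E[x^Tw^*-r\mid s]=0,\qquad |x^Tw^*-r|\le 2H. \tag{1}$$

Let $\rho=(1+\gamma)/2$. The *label* $\ell_i(s)$ is $+1$ if $\varphi_i(s)\ge\rho$, is $-1$ if $\varphi_i(s)\le-\rho$, and is $0$ otherwise.

**Condition 1.** *For some $\alpha>0$, every $i\in[k]$ and both signs $\sigma$,*
$$\Pr_{s\sim\mu}\big[\ell_i(s)=\sigma\mid \ell_1(s),\dots,\ell_{i-1}(s)\big]\ge\alpha\quad\text{almost surely.}$$

The condition does not involve $P$ or $R$, and it allows strongly correlated features. For example:

- Independent uniform signs satisfy it with $\alpha=1/2$.
- Any distribution on $\{\pm1\}^k$ satisfies it after each coordinate is flipped independently with probability $\alpha\le1/2$.
- Independent features uniform on $[-1,1]$ satisfy it with $\alpha=(1-\gamma)/4$.

Under Condition 1 every sign pattern of labels occurs. If $V^*=V_{w^*}$, some state therefore has $|V^*(s)|\ge\rho\|w^*\|_1$, and so
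$$\|w^*\|_1\le 2H. \tag{2}$$

An *$\alpha$-random set* contains each index independently with probability $\alpha$. Accuracy and confidence parameters $\epsilon,\delta$ lie in $(0,1)$. Running times count arithmetic operations, including square roots, and $\tilde O$ hides polylogarithmic factors.

## 3. Prior Art

### 3.1. Sparse Policy Evaluation

The closest earlier guarantee applies the exact recovery condition of Tropp (2004) to Bellman residual minimization. Let $\Phi$ be the feature matrix of a finite process.

**Theorem 1** (Painter-Wakefield & Parr, 2012). *Let $X=\Phi-\gamma P\Phi$, and let $V^*$ be a combination of the $m$ columns of $\Phi$ indexed by $opt$. If $\|X_{opt}^\dagger X_i\|_1<1$ for every $i\notin opt$, then OMP-BRM, given $X$ and $R$ exactly, recovers $V^*$ within $m$ iterations.*

Among $L_1$ methods, Ghavamzadeh et al. (2011) analyze the regularized fixed point of Kolter & Ng (2009) along an on-policy trajectory. Geist et al. (2012) allow off-policy samples and bound the residual of the least-squares temporal difference (LSTD) equations. Converting that bound to value error requires control of the LSTD matrix.

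Hao et al. (2021) and Golowich et al. (2023) obtain efficient algorithms for sparse linear MDPs, in which the transition model itself factors through a few features. Zhao et al. (2026) place sparsity directly on the action-value function, in an additive model. We know of no published algorithm that avoids exhaustive search when the data are off-policy single transitions and the transition function is unconstrained.

### 3.2. Off-Policy Evaluation with Given Features

Realizability and a well-conditioned feature covariance do not suffice for off-policy evaluation. Exponentially many samples can be needed (Wang et al., 2021; Zanette, 2021), and the value may not be identifiable at all (Amortila et al., 2020). In the last example, the sampled feature reaches only a $\gamma$ fraction of its range. This is the situation that the threshold $\rho$ excludes.

Perdomo et al. (2023) characterize when linear estimators succeed. Xie & Jiang (2021) handle general realizable classes by pairwise comparisons, under a strong coverage assumption on the transitions.

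### 3.3. Borrowed Techniques

Testing the Bellman equation against auxiliary functions is standard (Antos et al., 2008; Zanette & Wainwright, 2022), as is measuring progress by a determinant (Abbasi-Yadkori et al., 2011). Condition 1 is modeled on the sources of Santha & Vazirani (1986). Lemma 2 is a weighted form of Pajor's (1985) version of the Sauer–Shelah lemma.

Solving on random subsets of coordinates goes back to information-set decoding (Prange, 1962). Ancestor pursuit draws on the propagation of relevant variables in factored planning (Boutilier et al., 2000), and on the use of Parseval's identity to limit branching (Kushilevitz & Mansour, 1993).

## 4. Pursuit Algorithms for Off-Policy RL

Suppose the weights are wrong by a vector $v$. For every possible next state,
$$v^Tx\ \ge\ v^T\phi(s)-\gamma\|v\|_1. \tag{3}$$
Where the right side is positive, no dynamics can conceal the error. For a fixed dense $v$, such states may be exponentially rare. Instrument pursuit therefore chooses a different $v$ for each state.

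The algorithm maintains a positive definite matrix $Q=W^TW$, where $W$ is its Cholesky factor. The ellipsoid $v^TQv\le1$ describes the errors not yet excluded. Define
$$g_Q(s)=\max_{v^TQv\le1}\big\{v^T\phi(s)-\gamma\|v\|_1\big\}. \tag{4}$$
Given a tolerance $\eta$, a deterministic routine returns a feasible $v_Q(s)$ whose objective value is at least $g_Q(s)-\eta$. We say that $s$ is *flagged* if this objective value is at least $\eta$. An unflagged state has $g_Q(s)<2\eta$.

**Algorithm 1** IP (instrument pursuit)

> **Input:** sample source, $\gamma$, accuracy $\epsilon$, parameter $p\in(0,1)$.
> **Output:** a quadratic loss $L$ and a matrix $Q$.
>
> $B\leftarrow2H$, $\ \eta\leftarrow\epsilon/(4H)$, $\ \lambda\leftarrow\sqrt D/(p\eta)$, $\ \Lambda\leftarrow64B^2\lambda^2D$
> $J\leftarrow\lfloor2D\log_2(4D\Lambda)\rfloor+1$, $\ n\leftarrow\lceil32JH^2\lambda^2/p\rceil$
> $Q\leftarrow I/(4B)^2$, $\ L(w)\leftarrow\|w\|_2^2/(4B)^2$
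> **loop**
> &emsp;draw $n$ fresh samples $(s_j,r_j,s_j')$
> &emsp;$z_j\leftarrow Wv_Q(s_j)$ if $s_j$ is flagged, and $z_j\leftarrow0$ otherwise
> &emsp;**if** fewer than $pn$ samples are flagged **then return** $L,Q$
> &emsp;$M\leftarrow\frac\lambda n\sum_jz_jx_j^T$, $\ b\leftarrow\frac\lambda n\sum_jz_jr_j$
> &emsp;$Q\leftarrow Q+M^TM$, $\ L(w)\leftarrow L(w)+\|Mw-b\|_2^2$

For $U\subseteq[k]$, let $w^U$ minimize $L$ among vectors supported on $\{0\}\cup U$. This is a least-squares problem.

**Algorithm 2** Sparse-IP

> **Input:** sample source, $\gamma$, $\alpha$, $m$, $\epsilon$, $\delta$.
> **Output:** weights $\hat w$.
>
> $N\leftarrow\lceil\alpha^{-m}\ln(4/\delta)\rceil$
> **call** IP with accuracy $\epsilon$ and $p=\delta\alpha^m/(8N)$
> draw independent $\alpha$-random sets $U_1,\dots,U_N$
> **return** the vector among $w^{U_1},\dots,w^{U_N}$ with the least loss $L$

### 4.1. Limits of Sparse Recovery

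We first record two obstacles that arise even with independent features. Part (b) adapts the idea of the lower bounds in Section 3.2, and is included to calibrate the positive results.

**Theorem 2.** *Let $S=\{\pm1\}^k$, $\varphi_i(s)=s_i$, $\mu$ uniform, $m\le k$ and $0<\gamma<1$.*

*(a) If $m\ge3/\gamma^2$, there is a process with $m$-sparse $V^*\ne0$ whose reward is uncorrelated with every feature. OMP-TD with exact data then stops at $w=0$.*

*(b) For every estimator using at most $e^{\gamma^2m/2}/8$ samples, there is a process with $m$-sparse $V^*$ on which its maximum-norm error is at least $1/2$ with probability at least $3/8$. This holds even if $opt$ is known.*

**Proof.** Let $\bar s$ be the average of the first $m$ coordinates, and let $f:[-1,1]\to[-1,1]$ be odd. Give $s'$ independent coordinates with mean $f(\bar s)$. For $\tau=\pm1$, use the deterministic reward
$$R(s)=\tfrac\tau2\big(\bar s-\gamma f(\bar s)\big).$$
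Then $|R|\le1$ and $V^*(s)=\tau\bar s/2$.

For (a), take $f(u)=c\,\mathrm{sign}(u)$ with $c=1/(\gamma m\,\mathbb E|\bar s|)$. Since $\mathbb E\bar s^2=1/m$ and $\mathbb E\bar s^4\le3/m^2$, Hölder's inequality gives $\mathbb E|\bar s|\ge1/\sqrt{3m}$. Hence $c\le1$. The choice of $c$ makes $\mathbb E[\bar sR]=0$, so by symmetry $\mathbb E[s_iR]=0$ for $i\le m$. The remaining correlations vanish by independence, and $\mathbb ER=0$ because $R$ is odd.

For (b), let $f(u)$ be $u/\gamma$ clipped to $[-1,1]$. The reward vanishes unless $|\bar s|>\gamma$, which has probability at most $2e^{-\gamma^2m/2}$. The data distributions for $\tau=\pm1$ are thus within total variation distance $1/4$, while the two value functions are at distance $1$. □

### 4.2. Sparse Recovery in IP

The first lemma uses only the boundedness of features and rewards.

**Lemma 1.** *IP halts within $J$ rounds. It uses $\tilde O(k^3H^4\epsilon^{-2}p^{-3})$ samples, and time polynomial in this quantity. Moreover:*

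*(i) With probability at least $1-p$, the states flagged under the final $Q$ have $\mu$-measure at most $2p$.*

*(ii) If $V^*=V_{w^*}$ and $\|w^*\|_2\le B$, then $L(w^*)\le1/4$ with probability at least $1-p$.*

**Proof.** Consider a round that updates $Q$, and put $Y=MW^{-1}$. At least $pn$ samples are flagged, so (3) gives
$$\operatorname{tr}Y=\frac\lambda n\sum_{j\text{ flagged}}x_j^Tv_Q(s_j)\ \ge\ \lambda p\eta=\sqrt D.$$
Hence $\|Y\|_F^2\ge(\operatorname{tr}Y)^2/D\ge1$, and
$$\det(Q+M^TM)=\det Q\cdot\det(I+Y^TY)\ \ge\ 2\det Q.$$

We also have $\|z_j\|_2\le1$ and $\|x_j\|_2\le2\sqrt D$, so $M$ has operator norm at most $2\lambda\sqrt D$. After $t\ge1$ updates, $Q\preceq(1+t\Lambda)I/(4B)^2$. Comparing determinants gives $2^t\le(1+t\Lambda)^D$. With $u=t/D$, and using $u\le2\cdot2^{u/2}$,
$$2^u\le2uD\Lambda\le4D\Lambda\,2^{u/2}.$$
Thus $t\le J-1$, and at most $Jn$ samples are drawn.

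In the variable $z=Wv$, problem (4) maximizes a concave function on the unit ball. Its Lipschitz constant is at most $8B\sqrt D$, because $Q\succeq I/(4B)^2$. The projected subgradient method reaches accuracy $\eta$ in $O(B^2D/\eta^2)$ steps. This proves the time bound.

For (i), condition on the past at the start of a round. If the flagged states have measure above $2p$, a Chernoff bound shows that the algorithm stops in that round with probability at most $e^{-pn/4}\le4/(pn)$. Summing over rounds gives at most $4J/(pn)\le p$.

For (ii), associate with every executed round, including the last, the vector
$$\zeta=\frac\lambda n\sum_jz_j\,(x_j^Tw^*-r_j).$$
Given the past, $z_j$ is a function of $s_j$. By (1), the summands are independent and centered, so $\mathbb E[\|\zeta\|_2^2\mid\text{past}]\le4H^2\lambda^2/n$. The sum of $\|\zeta\|_2^2$ over rounds therefore has expectation at most $p/8$. By Markov's inequality, it is at most $1/8$ with probability at least $1-p$. In an updating round $\zeta=Mw^*-b$, so on this event $L(w^*)\le1/16+1/8$. □

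The loss $L$ is the squared norm of an affine map whose linear part has Gram matrix $Q$. By the triangle inequality,
$$L(w)\le\tfrac14\ \text{ and }\ L(w')\le\tfrac14\quad\Longrightarrow\quad(w-w')^TQ(w-w')\le1. \tag{5}$$

The final ellipsoid may still be long in many directions. We next show that its intersection with most coordinate subspaces is small. Say that $\mathcal G\subseteq\{-1,0,1\}^k$ *shatters* $U$ if every pattern in $\{\pm1\}^U$ is the restriction of a member of $\mathcal G$. In particular, the empty set is shattered exactly when $\mathcal G$ is nonempty.

**Lemma 2.** *Let $\nu$ be a distribution on $\{-1,0,1\}^k$ under which each coordinate, given the preceding ones, takes each sign with probability at least $\alpha$. For any $\mathcal G$ and an $\alpha$-random set $U$,*
$$\Pr[\mathcal G\text{ does not shatter }U]\le\nu(\mathcal G^c).$$

**Proof.** We use induction on $k$. For $k=0$, both sides equal $1$ if $\mathcal G$ is empty and $0$ otherwise.

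Let $\nu'$ be the marginal of the first $k-1$ coordinates. Let $\mathcal A$ consist of the prefixes having some extension in $\mathcal G$. Let $\mathcal B\subseteq\mathcal A$ consist of those whose extensions by $+1$ and by $-1$ are both in $\mathcal G$.

If $k\notin U$, then $\mathcal G$ shatters $U$ whenever $\mathcal A$ does. If $k\in U$, then $\mathcal G$ shatters $U$ whenever $\mathcal B$ shatters $U\setminus\{k\}$. By induction, the failure probability is at most
$$(1-\alpha)\nu'(\mathcal A^c)+\alpha\,\nu'(\mathcal B^c)=\nu'(\mathcal A^c)+\alpha\,\nu'(\mathcal A\setminus\mathcal B).$$
A prefix outside $\mathcal A$ always extends to a point outside $\mathcal G$. A prefix in $\mathcal A\setminus\mathcal B$ does so with conditional probability at least $\alpha$. The right side is therefore at most $\nu(\mathcal G^c)$. □

Call $U$ *resolved* by $Q$ if every $v$ supported on $\{0\}\cup U$ with $v^TQv\le1$ has $\|v\|_1\le\epsilon$.

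**Lemma 3.** *Assume Condition 1. If the states flagged under $Q$ have measure at most $2p$, then an $\alpha$-random set is resolved with probability at least $1-2p$.*

**Proof.** Let $\mathcal G$ be the set of label vectors of unflagged states. The label vector of $s\sim\mu$ lies outside $\mathcal G$ with probability at most $2p$. By Lemma 2, it suffices to show that every shattered set $U$ is resolved.

Take $v$ supported on $\{0\}\cup U$ with $v^TQv\le1$. Negating $v$ if necessary, assume $v_0\ge0$. Some unflagged state $s$ has labels agreeing with the signs of the nonzero $v_i$, $i\in U$. At this state $v^T\phi(s)\ge\rho\|v\|_1$, so
$$2\eta>g_Q(s)\ge(\rho-\gamma)\|v\|_1=\frac{\|v\|_1}{2H}.$$
Hence $\|v\|_1<4H\eta=\epsilon$. □

Theorem 2(b), with $m=k$, shows that the full dictionary can need exponentially many samples. The next result says that, for any fixed dynamics, such feature sets are exceptional.

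**Theorem 3.** *Assume Condition 1, fix any transition function, and run IP with $p=\delta^2/8$. There is a collection $\mathcal U$ of subsets of $[k]$, not depending on the rewards, with the following properties.*

*(a) An $\alpha$-random set belongs to $\mathcal U$ with probability at least $1-\delta$.*

*(b) Let $U\in\mathcal U$, and let the rewards be any for which $V^*=V_{w^*}$ with $w^*$ supported on $\{0\}\cup U$. Then $\|w^U-w^*\|_1\le\epsilon$ with probability at least $1-\delta$.*

*Given $U$, the samples and time needed to compute $w^U$ are polynomial in $k$, $H$, $1/\epsilon$ and $1/\delta$.*

**Proof.** Let $q(U)$ be the probability that the final $Q$ does not resolve $U$. The computation of $Q$ never uses the rewards, so $q$ does not depend on them. Lemmas 1(i) and 3 give $\mathbb E\,q(U)\le3p$ for an $\alpha$-random $U$. Put $\mathcal U=\{U:q(U)\le\delta/2\}$. Markov's inequality proves (a).

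For (b), use (2) and Lemma 1(ii). With probability at least $1-\delta/2-p$, the set $U$ is resolved and $L(w^U)\le L(w^*)\le1/4$. Now apply (5). □

For uniform signs, this covers all but a $\delta$ fraction of the $2^k$ subsets, most of which have about $k/2$ features. The same argument yields our main result, in which the support is unknown and may be chosen adversarially together with the dynamics.

**Theorem 4.** *Assume Condition 1 and let $V^*$ be $m$-sparse. For every transition function, with probability at least $1-\delta$, Sparse-IP returns $\hat w$ with*
$$\|V_{\hat w}-V^*\|_\infty\le\|\hat w-w^*\|_1\le\epsilon.$$
*It uses*
$$\tilde O\big(\alpha^{-6m}\,k^3H^4\,\epsilon^{-2}\delta^{-3}\big)$$
*samples, and time polynomial in this quantity. If $|w_i^*|>2\epsilon$ for all $i\in opt$, then on the same event $opt=\{i\in[k]:|\hat w_i|>\epsilon\}$.*

**Proof.** By (2), both conclusions of Lemma 1 hold except with probability $2p\le\delta/4$. Fix such an outcome of IP. The sets $U_j$ are independent of it.

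The set $U_j\cup opt$ has the distribution of an $\alpha$-random set conditioned to contain $opt$. The conditioning event has probability at least $\alpha^m$. By Lemma 3 and a union bound, all the sets $U_j\cup opt$ are resolved except with probability
$$N\cdot2p\,\alpha^{-m}=\delta/4.$$
Also, some $U_j$ contains $opt$, except with probability $(1-\alpha^m)^N\le\delta/4$.

Suppose these events hold. A set containing $opt$ has minimum loss at most $L(w^*)$, so $L(\hat w)\le L(w^*)\le1/4$. By (5), the vector $\hat w-w^*$ lies in the ellipsoid. It is supported on $\{0\}\cup U_j\cup opt$ for the selected index $j$, and $U_j\cup opt$ is resolved. Hence $\|\hat w-w^*\|_1\le\epsilon$, which also gives the support claim. The resource bounds follow from Lemma 1 and the choice of $p$. □

The proof also applies to factored dictionaries, in which many features may describe the same state variables.

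**Corollary 1.** *Let each state have $d$ finite-valued attributes. Suppose that under $\mu$, each value of each attribute has probability at least $\alpha$ given the preceding attributes. Let each feature depend on a known set of attributes, its scope. Suppose $V^*=V_{w^*}$ with $\|w^*\|_2\le B$ for a known $B\ge1$, and that the scopes of the features with nonzero weight cover at most $m$ attributes.*

*Given an oracle that maximizes $|V_v|$ over attribute vectors, one can find $\hat w$ with $\|V_{\hat w}-V^*\|_\infty\le\epsilon$, with probability at least $1-\delta$, in time polynomial in $\alpha^{-m},d,k,B,H,1/\epsilon,1/\delta$.*

**Proof.** Use the given $B$ in IP. Replace $\|v\|_1$ by $\|V_v\|_\infty$ in (3), (4) and the definition of a resolved set. The oracle supplies subgradients, and Lemma 1 is unchanged.

Draw random sets $U$ of attributes, and fit the features whose scopes lie in $U$. Let shattering mean that all attribute patterns on $U$ occur. Lemma 2 holds with $\mathcal B$ taken to be the prefixes all of whose extensions lie in $\mathcal G$.

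If $U$ is shattered and $V_v$ depends only on $U$, then $|V_v|$ attains its maximum at an unflagged state. For $v$ in the ellipsoid, this gives $(1-\gamma)\|V_v\|_\infty<2\eta$, which replaces Lemma 3. The proof of Theorem 4 now applies with the relevant attributes in place of $opt$. □

The oracle takes polynomial time for additive dictionaries. By variable elimination, it also does so when the scopes have bounded treewidth (Guestrin et al., 2003).

### 4.3. Sparse Recovery in AP

IP uses more samples than there are features. Ancestor pursuit (AP) needs only logarithmically many, under a different condition. For $T\subseteq[k]$, write $\chi_T=\prod_{i\in T}\varphi_i$.

**Condition 2.** *The features take values in $\{\pm1\}$, and $\mathbb E_\mu\chi_T=0$ whenever $1\le|T|\le2m$.*

Throughout this subsection, Condition 2 holds, $V^*$ is $m$-sparse, and $|w_i^*|\ge\omega$ for all $i\in opt$, where $\omega\in(0,1]$ is known. Every sign pattern on $opt$ occurs, so $\|w^*\|_1\le H$.

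Introduce a node $\star$ for the reward, and put $y_\star=r$ and $y_i=\varphi_i(s')$. Define
$$c(i,T)=\mathbb E[y_i\,\chi_T(s)],\qquad \theta=\frac{\omega}{6H^2},\qquad\theta_t=\theta\,(m^{-t}+2^{-m}).$$
Let $\hat c$ and $\hat{\mathbb E}$ denote sample averages. A pair $(i,T)$ with $1\le|T|\le m$ is an *arc* if $|\hat c(i,T)|\ge\frac34\theta_{|T|}$.

Testing all pairs would take $k^{\Omega(m)}$ time. AP maintains a family $\mathcal F$ of sets of nodes, and tests only the *visible* sets $T$, meaning those contained in a member of $\mathcal F$.

**Algorithm 3** AP (ancestor pursuit)

> **Input:** $n$ samples, $\gamma$, $m$, $\omega$.
> **Output:** weights $\hat w$.
>
> $\mathcal F\leftarrow\{\{\star\},\{1\},\dots,\{k\}\}$
> **repeat**
> &emsp;**for** $K\in\mathcal F$ and arcs $(i,T)$ with $i\in K$, $T$ visible and $T\cap K=\emptyset$
> &emsp;&emsp;add $K\cup T$ to $\mathcal F$ if it contains at most $m$ features
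> **until** $\mathcal F$ is unchanged
> $\mathcal K\leftarrow\{K\setminus\{\star\}:\star\in K\in\mathcal F\}$
> $\mathcal T\leftarrow\{T:T\subseteq K\cup K'\text{ for some }K,K'\in\mathcal K\}$
> **return** a minimizer of $\max_{T\in\mathcal T}\big|\hat{\mathbb E}[\chi_T(s)(r-x^Tw)]\big|$ over vectors with $\|w\|_1\le H$ that are supported on $\{0\}\cup K$ for some $K\in\mathcal K$

Growing sets from the reward alone would fail on the process of Theorem 2(a). The sets grown from the features reveal which products are worth testing against the reward. The reason is that every part of the support must influence either the reward or another part.

**Lemma 4.** *For every nonempty $C\subseteq opt$, there are a node $i\in\{\star\}\cup(opt\setminus C)$ and a nonempty $T\subseteq C$ with $|c(i,T)|\ge\theta_{|T|}$.*

**Proof.** Let $\sigma_j=\operatorname{sign}(w_j^*)$ and
$$h=\frac12\prod_{j\in C}(1+\sigma_j\varphi_j)-\frac12\prod_{j\in C}(1-\sigma_j\varphi_j).$$
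Both products are probability densities with respect to $\mu$, so $\mathbb Eh=0$ and $\mathbb E|h|\le1$. The function $h$ is a signed sum of the $\chi_T$ over subsets $T\subseteq C$ of odd size. Orthonormality gives $\mathbb E[hV^*]=\|w_C^*\|_1$.

Multiply (1) by $h(s)$ and take expectations. The next-state features in $C$ contribute at most $\gamma\|w_C^*\|_1$. Therefore
$$\frac\omega H\le(1-\gamma)\|w_C^*\|_1\le|\mathbb E[hy_\star]|+\sum_{i\in opt\setminus C}|w_i^*|\,|\mathbb E[hy_i]|.$$
If the lemma failed, each expectation on the right would have magnitude at most
$$\sum_{\emptyset\ne T\subseteq C}\theta_{|T|}\le\theta\big((1+1/m)^m-1\big)+\theta<3\theta.$$
The right side would then be less than $3\theta(1+H)\le\omega/H$, a contradiction. □

The set $T$ in Lemma 4 need not be visible. The next lemma shows that a visible one always exists.

**Lemma 5.** *Suppose $|\hat c(i,T)-c(i,T)|\le2^{-m}\theta/4$ for all $i$ and all $|T|\le m$. Then $opt\in\mathcal K$. Moreover, at most $N_0=(16m^3/\theta^2)^m$ members of $\mathcal F$ grow from each initial singleton.*

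**Proof.** Consider the final family $\mathcal F$. We claim that for every nonempty $C\subseteq opt$ there is an arc $(i,T)$ with $T\subseteq C$ visible and $i\in\{\star\}\cup(opt\setminus C)$.

Use induction on $|C|$. Let $K$ be maximal among the members of $\mathcal F$ contained in $C$. Such a nonempty $K$ exists because $\mathcal F$ contains the singletons.

- If $K=C$, all subsets of $C$ are visible, and Lemma 4 supplies the arc.
- Otherwise, apply the induction hypothesis to $C\setminus K$ to obtain an arc $(i,T)$. If $i\in K$, the algorithm would have added $K\cup T\subseteq C$, contradicting maximality. So $i\notin C$, and this arc proves the claim for $C$.

Now let $K\in\mathcal F$ be maximal subject to $\star\in K\subseteq\{\star\}\cup opt$. If $opt\setminus K$ were nonempty, the claim would give an arc extending $K$ within $\{\star\}\cup opt$. Hence $opt\in\mathcal K$.

For the count, the functions $\chi_T$ with $|T|\le m$ are orthonormal by Condition 2. Bessel's inequality gives $\sum_Tc(i,T)^2\le1$. An arc has $|c(i,T)|\ge\theta_{|T|}/2$, so each node has at most $4m^{2t}/\theta^2$ arcs with $|T|=t$.

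A member of $\mathcal F$ has at most $2m$ nodes. It can therefore be extended by $t$ features in at most
$$8m^{2t+1}/\theta^2\le(8m^3/\theta^2)^t$$
ways. Successive additions are disjoint, so their sizes sum to at most $m$. There are $2^m$ sequences of positive integers with sum at most $m$, counting the empty sequence. This gives the bound $N_0$. □

**Theorem 5.** *Assume Condition 2. Let $V^*$ be $m$-sparse with $|w_i^*|\ge\omega$ on $opt$, and let $\epsilon\le\omega/3$. For every transition function, a sample size*
$$n=O\Big(16^mH^4\epsilon^{-2}\big(m\log(k+1)+\log(1/\delta)\big)\Big)$$
*suffices for the following to hold with probability at least $1-\delta$. AP halts in time $(2mH/\omega)^{O(m)}\,\tilde O(k^2n)$, and its output satisfies*
$$\|\hat w-w^*\|_1\le\epsilon,\qquad opt=\{i\in[k]:|\hat w_i|>\omega/2\}.$$

**Proof.** Put $\xi=\epsilon/(4^{m+1}H^2)$. Consider all the variables $\chi_T(s)y_i$ and $\chi_T(s)x_i$ with $|T|\le2m$. There are $(k+1)^{O(m)}$ of them, each bounded by $2$. By Hoeffding's inequality, all their sample averages are within $\xi$ of their means with probability at least $1-\delta$. Assume this event. Since $\epsilon\le\omega/3$, we have $\xi\le2^{-m}\theta/4$, so Lemma 5 applies.

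Write $e_T(w)=\mathbb E[\chi_T(s)(r-x^Tw)]$. For $\|w\|_1\le H$, its sample version has error at most $2H\xi$. The vector $w^*$ is feasible in the last step of AP, and $e_T(w^*)=0$. Hence
$$|e_T(\hat w)|\le4H\xi\qquad\text{for all }T\in\mathcal T.$$

Let $\hat w$ be supported on $\{0\}\cup K$ with $K\in\mathcal K$, and put $C=K\cup opt$. Choose the sign of $v=\pm(w^*-\hat w)$ so that $v_0\ge0$. Choose signs $\sigma_j$ with $\sigma_jv_j=|v_j|$, and let $g=\prod_{j\in C}(1+\sigma_j\varphi_j)$.

The function $g$ is a density supported on states where $v^T\phi(s)=\|v\|_1$. It is also a signed sum of at most $4^m$ functions $\chi_T$ with $T\in\mathcal T$. By (3),
$$(1-\gamma)\|v\|_1\le\mathbb E[g(s)\,v^Tx]\le4^m\cdot4H\xi.$$
Thus $\|v\|_1\le\epsilon$, and thresholding at $\omega/2$ identifies $opt$.

It remains to bound the time. There are at most $(k+1)N_0$ members of $\mathcal F$, and at most $2^m(k+1)N_0$ visible sets. Each visible set is tested once against each of the $k+1$ nodes. There are $(k+1)(2m/\theta)^{O(m)}$ arcs, and each pair of an arc and a member needs to be examined once. The last step solves at most $N_0$ linear programs, each with at most $m+2$ variables and $O(4^mN_0^2)$ constraints. Each takes $(2m)^{O(m)}$ operations per constraint (Chazelle & Matoušek, 1996). Adding these costs proves the bound. □

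## 5. Conclusions and Future Work

We have shown that conditions on the sampled features can remove the need for exhaustive search in sparse policy evaluation, with arbitrary dynamics and single noisy transitions. Under Condition 1, IP gives polynomial-time evaluation on most feature subsets, and recovers any $m$-sparse value function at a cost polynomial in $\alpha^{-m}$ and $k$. Under Condition 2 and a lower bound on the weights, AP also achieves logarithmic dependence of the sample size on $k$. The analysis concerns new algorithms: Theorem 2(a) shows that neither condition rescues OMP-TD itself.

The results have clear limits. They assume exact representation of $V^*$. Condition 1 requires at least $2^k$ states, and neither condition covers the overlapping radial basis functions used in low-dimensional benchmarks. The polynomial exponents have not been optimized, and we have not evaluated the algorithms empirically.

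Two directions seem most interesting. One is to combine the strengths of the two algorithms, obtaining logarithmic sample size for correlated features. The other is control when only the optimal value function is sparse. Both of our analyses use the linearity of the Bellman equation, and we do not know whether exhaustive search can be avoided from such data without it.
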